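\documentclass[12pt,letterpaper]{article}
\usepackage{amsmath,amssymb,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newenvironment{Proof}{\medskip\par\noindent{\bf Proof:\,}\,}{{\mbox{\,$\blacksquare$}\par\medskip}}

\begin{document}

\title{Connectivity and Freshness in Gossip Networks:\\ Short Proofs for Grids, Generalized Rings and Hypercubes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study a network of $n$ nodes that track a source by push gossip. All updates follow independent Poisson processes, and the source and each node divide a fixed rate equally among their links. Srivastava and Ulukus bounded the limiting average version age of a node in three such networks. Their bounds are $O(\max\{\sqrt m,(mk)^{1/3}\})$ for the wrapped-around $m\times k$ grid with $k\le m$, $O(\log f+\sqrt{n/f})$ for the ring with $f$ neighbors on each side, and $O(\log n\log\log n)$ for the unit hypercube. We derive all three bounds, with explicit constants, from one elementary lemma. It rests on the fact that adding several nodes to a set lowers its age by at most the sum of the reductions due to each node alone. A set can therefore be grown by whole layers of our choosing. The proofs use no isoperimetric inequalities, percolation results, tail bounds or asymptotic approximations.
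\end{abstract}

\section{Introduction}\label{sec:intro}
When many devices follow a changing source, the source can rarely update each of them often. Gossip lets the devices share what they receive, and the freshness of their information then depends on how they are connected. Version age measures this freshness by counting the versions by which a node trails the source.

Yates \cite{yates} obtained linear equations for the average version ages of the subsets of a gossip network, and used them to show that a node in a fully-connected network has age $\Theta(\log n)$. Reference \cite{buyukates} shows that the age on a ring is of order $\sqrt n$. Srivastava and Ulukus \cite{su}, extending \cite{sugrid,suring}, treat grids, generalized rings and hypercubes. They enlarge a set one node at a time. Since the shape of this set is unknown, they need an edge-isoperimetric inequality for each network, such as those of \cite{harary,hart}, and they then estimate long sums of products.

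The closest later work is that of Maranzatto and Michelen \cite{mm}, who identify the age with a first passage time by reversing time. Combining this with tail estimates, they determine the order of the age on every bounded-degree graph, including grids, from the growth of balls. Their general upper bound carries a factor of the maximum degree, so it gives $O(\sqrt{nf})$ on the generalized ring and $O(\log^2 n)$ on the unit hypercube. For the hypercube, they separately prove $O(\log n)$ using an oriented percolation theorem \cite{fill}.

In this paper, we give one short argument for all three theorems of \cite{su}. Let $v_1$ be the limiting average version age of a node, let $\rho=\lambda_e/\lambda$ be the ratio of the version generation rate to the transmission rate, and let $H_j=\sum_{a=1}^j 1/a\le 1+\ln j$. In the model of \cite{su}, recalled in Section~\ref{sec:model}, we prove the following:
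\begin{enumerate}
\item In the wrapped-around $m\times k$ grid with $k\le m$, we have $v_1\le 9\rho\max\{\sqrt m,(mk)^{1/3}\}$.
\item In the generalized ring with $1\le f\le (n-1)/2$, we have $v_1\le\rho\,(4H_f+5\sqrt{n/f})$.
\item In the unit hypercube with $n=2^m$ nodes, we have $v_1\le\rho\,(1+mH_m)$.
\end{enumerate}

Like \cite{su}, we start from the equations of \cite{yates}, whose short derivation we include. The added ingredient is that a maximum of nonnegative numbers is at most their sum. In the form we use, this is a standard submodularity inequality \cite{nwf}. Combined with the equations, it bounds the change in age when an entire layer of nodes is added. We can then work with balls and arcs, and never need to control the boundary of an arbitrary set. Balancing the radius of a ball against its size is an idea of \cite{mm}.

\section{System Model and Version Age}\label{sec:model}
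Let $\mathcal N$ be a set of $n$ nodes. A source creates new versions at rate $\lambda_e>0$, and sends its current version to each node at rate $\lambda/n$, where $\lambda>0$. Node $i$ sends its version to node $j$ at rate $\lambda_{ij}$, and we call $(i,j)$ a link if $\lambda_{ij}>0$. These events form independent Poisson processes. A receiving node keeps the newer of the two versions.

The version age $X_i(t)$ is the number of versions by which node $i$ trails the source at time $t$, with $X_i(0)=0$. For a nonempty set $S\subseteq\mathcal N$ and a node $i\notin S$, write
\begin{align}
X_S(t)=\min_{j\in S}X_j(t),\qquad v_S=\lim_{t\to\infty}\mathbb E[X_S(t)],\qquad \lambda_i(S)=\sum_{j\in S}\lambda_{ij}.
\end{align}
We check in Section~\ref{sec:rec} that the limit exists. We fix an arbitrary node $o$ and put $v_1=v_{\{o\}}$. In order notation, $\rho=\lambda_e/\lambda$ is held fixed.

\paragraph{The Two-Dimensional Grid Network:}
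The node set is $\mathbb Z_m\times\mathbb Z_k$, where $1\le k\le m$ and $n=mk$. A node sends at rate $\lambda/4$ in each of the four coordinate directions.

\paragraph{The Generalized Ring Network:}
The node set is $\mathbb Z_n$, and $f=f(n)$ is an integer with $1\le f\le(n-1)/2$. Node $i$ sends at rate $\lambda/(2f)$ to each of $i\pm1,\dots,i\pm f$.

\paragraph{The Unit Hypercube Network:}
The node set is $\{0,1\}^m$, where $m\ge1$ and $n=2^m$. A node sends at rate $\lambda/m$ to each node that differs from it in exactly one coordinate.

\section{The Recursive Equations and a Layer Bound}\label{sec:rec}
The recursive equations \cite[Thm.~1]{yates}, arranged as in \cite{su}, state that for every nonempty $S\subseteq\mathcal N$,
\begin{align}
\lambda_e=\frac{\lambda|S|}{n}\,v_S+\sum_{i\notin S}\lambda_i(S)\left(v_S-v_{S\cup\{i\}}\right).\label{eq:balance}
\end{align}
For completeness, we recall why. The age $X_S$ increases by one at rate $\lambda_e$, resets to zero at rate $\lambda|S|/n$, and is replaced by $X_{S\cup\{i\}}$ at rate $\lambda_i(S)$ for each $i\notin S$. Hence $g_S(t)=\mathbb E[X_S(t)]$, which is at most $\lambda_e t$, satisfies
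\begin{align}
g_S'=\lambda_e-\frac{\lambda|S|}{n}\,g_S-\sum_{i\notin S}\lambda_i(S)\left(g_S-g_{S\cup\{i\}}\right).
\end{align}
This has the form $g_S'=b(t)-a g_S$, where $a>0$ is a constant and $b$ involves only larger sets. If $b$ has a finite limit, then so does $g_S$, and $g_S'\to0$. Downward induction on $|S|$ gives both the existence of $v_S$ and \eqref{eq:balance}.

All of our results follow from the next lemma, which holds for any gossip rates $\lambda_{ij}$.

\begin{lemma}\label{lem:layer}
Every nonempty set $S\subseteq\mathcal N$ satisfies
\begin{align}
v_S\le\frac{\rho n}{|S|}.\label{eq:size}
\end{align}
If, in addition, $S\subseteq T\subseteq\mathcal N$ and $\lambda_i(S)\ge c\lambda$ for all $i\in T\setminus S$, where $c>0$, then
\begin{align}
v_S-v_T\;\le\;\sum_{i\in T\setminus S}\left(v_S-v_{S\cup\{i\}}\right)\;\le\;\frac{\rho}{c}.\label{eq:layer}
\end{align}
\end{lemma}

\begin{Proof}
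Since $X_S\ge X_{S\cup\{i\}}\ge0$, every term on the right of \eqref{eq:balance} is nonnegative. Keeping only the first term gives \eqref{eq:size}. Keeping only the terms with $i\in T\setminus S$ gives the second inequality in \eqref{eq:layer}. For the first inequality, note that at all times,
\begin{align}
X_S-X_T\le\sum_{i\in T\setminus S}\left(X_S-X_{S\cup\{i\}}\right).
\end{align}
Indeed, let $i$ be a freshest node of $T$. The left side is zero if $i\in S$, and otherwise it equals the term indexed by $i$. Now take expectations and let $t\to\infty$.
\end{Proof}

Let $B_r$ be the set of nodes that can reach $o$ along at most $r$ links, so that $B_0=\{o\}$. Each node of $B_{j+1}\setminus B_j$ has a link into $B_j$. Thus, if every link has rate at least $\lambda/\Delta$, then \eqref{eq:layer} gives $v_{B_j}-v_{B_{j+1}}\le\rho\Delta$. Summing over $0\le j<r$ and applying \eqref{eq:size} to $B_r$, we obtain, for every integer $r\ge0$,
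\begin{align}
v_1\le\rho\left(\Delta r+\frac{n}{|B_r|}\right).\label{eq:ball}
\end{align}

\section{Version Age in the Two-Dimensional Grid}\label{sec:grid}
For the grid, it only remains to choose the radius in \eqref{eq:ball}.

\begin{theorem}\label{thm:grid}
In the $m\times k$ grid network with $k\le m$,
\begin{align}
v_1\le 9\rho\max\left\{\sqrt m,\,(mk)^{1/3}\right\}.
\end{align}
In particular, $v_1=O(\sqrt m)$ if $k=O(\sqrt m)$, and $v_1=O((mk)^{1/3})$ if $k=\Omega(\sqrt m)$.
\end{theorem}

\begin{Proof}
Let $L=\max\{\sqrt m,(mk)^{1/3}\}$, $s=\lceil L\rceil$ and $r=2(s-1)$. Then $s\le m$ and $r\le 2L$. The ball $B_r$ contains an $s\times\min\{s,k\}$ rectangle of nodes with a corner at $o$, so
\begin{align}
\frac{n}{|B_r|}\le\max\left\{\frac{mk}{s^2},\,\frac ms\right\}\le L.
\end{align}
Now \eqref{eq:ball} with $\Delta=4$ gives $v_1\le\rho(8L+L)$.
\end{Proof}

\section{Version Age in the Generalized Ring}\label{sec:ring}
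Here a single link is slow when $f$ is large, but a node close to a long arc has many links into it. We first build an arc of $f+1$ nodes, and then extend it by layers.

\begin{theorem}\label{thm:ring}
In the generalized ring network with $1\le f\le(n-1)/2$,
\begin{align}
v_1\le\rho\left(4H_f+5\sqrt{n/f}\right).
\end{align}
In particular, $v_1=O(\log f+\sqrt{n/f})$, uniformly in $f$.
\end{theorem}

\begin{Proof}
Let $A_0$ be an arc of $f+1$ consecutive nodes containing $o$. Any two of its nodes are linked. If $S\subset A_0$ has $j$ nodes, where $1\le j\le f$, then \eqref{eq:layer} holds with $T=A_0$ and $c=j/(2f)$. The sum in \eqref{eq:layer} has $f+1-j$ terms, so some $i\in A_0\setminus S$ satisfies
\begin{align}
v_S-v_{S\cup\{i\}}\le\frac{2f\rho}{j(f+1-j)}\le2\rho\left(\frac1j+\frac1{f+1-j}\right).\label{eq:clique}
\end{align}
Starting from $\{o\}$ and adding such a node for $j=1,\dots,f$, we get $v_1-v_{A_0}\le4\rho H_f$.

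Next, form $A_{j+1}$ by extending $A_j$ by $\lceil f/2\rceil$ positions at both ends, or until it fills the ring. A new node lies $a\le\lceil f/2\rceil$ positions beyond an end of $A_j$, so it has links to the $f+1-a\ge f/2$ nodes of $A_j$ at that end. Thus \eqref{eq:layer} holds with $c=1/4$, and $v_{A_j}-v_{A_{j+1}}\le4\rho$.

For $r=\lfloor\sqrt{n/f}\rfloor$, we have $|A_r|\ge\min\{n,(r+1)f\}\ge\sqrt{nf}$. Hence, by \eqref{eq:size},
\begin{align}
v_{A_0}\le4\rho r+\frac{\rho n}{|A_r|}\le5\rho\sqrt{n/f}.
\end{align}
Adding the bound on $v_1-v_{A_0}$ completes the proof.
\end{Proof}

\begin{remark}
The one-node step in \eqref{eq:clique} is in the spirit of \cite{su}, but we take it only inside a clique, where the shape of $S$ does not matter. Similar harmonic sums appear for fully-connected networks in \cite{yates,hasan}.
\end{remark}

\section{Version Age in the Unit Hypercube}\label{sec:cube}
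In the hypercube, we again use balls, and we count the links between consecutive layers.

\begin{theorem}\label{thm:cube}
In the unit hypercube network with $n=2^m$ nodes,
\begin{align}
v_1\le\rho\,(1+mH_m).
\end{align}
In particular, $v_1=O(\log n\log\log n)$.
\end{theorem}

\begin{Proof}
A node of $B_r\setminus B_{r-1}$ differs from $o$ in $r$ coordinates, so it has $r$ links into $B_{r-1}$. By \eqref{eq:layer} with $c=r/m$, we have $v_{B_{r-1}}-v_{B_r}\le\rho m/r$. Summing over $r=1,\dots,m$ gives $v_1-v_{\mathcal N}\le\rho mH_m$, and $v_{\mathcal N}\le\rho$ by \eqref{eq:size}.
\end{Proof}

\section{Discussion and Remarks}\label{sec:remarks}
We now compare these bounds with earlier results and note two further consequences of \eqref{eq:ball}.

\begin{remark}
Theorems~\ref{thm:grid}, \ref{thm:ring} and \ref{thm:cube} imply Theorems~1, 2 and 3 of \cite{su}, respectively, over their full parameter ranges. The bounds hold at every network size, and we have not optimized their constants. We do not recover the lower bounds of \cite{mm}, or the sharper $O(\log n)$ hypercube bound proved there. Those results go beyond the three theorems of \cite{su}.
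\end{remark}

\begin{remark}
Consider an undirected graph of maximum degree $\Delta\ge1$ in which each node divides the rate $\lambda$ equally among its neighbors. Taking $r$ in \eqref{eq:ball} to be $r_*=\min\{r:r|B_r|\ge n\}$ gives
\begin{align}
v_1\le(\Delta+1)\,\rho\,r_*.
\end{align}
For the limiting average age, this is the upper bound of \cite[Thm.~1]{mm}, with $\Delta+1$ in place of $3\Delta$.
\end{remark}

\begin{remark}
Consider the $d$-dimensional grid $\mathbb Z_m^d$, with $n=m^d$ and rate $\lambda/(2d)$ in each coordinate direction. Let $s=\lceil n^{1/(d+1)}\rceil\le m$. The ball of radius $d(s-1)$ contains a cube of $s^d$ nodes, so \eqref{eq:ball} with $\Delta=2d$ gives
\begin{align}
v_1\le(2d^2+1)\,\rho\,n^{1/(d+1)}.
\end{align}
For fixed $d$, this scaling was conjectured in \cite{su} and proved in \cite{mm}.
\end{remark}

\section{Conclusion}
If every node of a layer sends to a set at rate at least $c\lambda$, then adding the whole layer lowers the average version age of the set by at most $\rho/c$, however many nodes the layer has. Together with the bound $v_S\le\rho n/|S|$, this reduces the three scaling theorems of \cite{su} to counting nodes and links in rectangles, arcs and Hamming balls.

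\begin{thebibliography}{99}

\bibitem{yates}
R.~D. Yates. The age of gossip in networks. In \emph{IEEE ISIT}, 2021. arXiv:2102.02893.

\bibitem{buyukates}
B.~Buyukates, M.~Bastopcu, and S.~Ulukus. Age of gossip in networks with community structure. 2021. arXiv:2105.02867.

\bibitem{su}
A.~Srivastava and S.~Ulukus. Network connectivity--information freshness tradeoff in information dissemination over networks. 2024. arXiv:2405.19310.

\bibitem{sugrid}
A.~Srivastava and S.~Ulukus. Age of gossip on a grid. In \emph{Allerton Conference}, 2023. arXiv:2307.08670.

\bibitem{suring}
A.~Srivastava and S.~Ulukus. Age of gossip on generalized rings. In \emph{IEEE MILCOM}, 2023. arXiv:2308.12266.

\bibitem{harary}
F.~Harary and H.~Harborth. Extremal animals. \emph{Journal of Combinatorics, Information and System Sciences}, 1:1--8, 1976.

\bibitem{hart}
S.~Hart. A note on the edges of the $n$-cube. \emph{Discrete Mathematics}, 14:157--163, 1976.

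\bibitem{mm}
T.~J. Maranzatto and M.~Michelen. Age of gossip from connective properties via first passage percolation. 2024. arXiv:2409.12710.

\bibitem{fill}
J.~A. Fill and R.~Pemantle. Percolation, first-passage percolation and covering times for Richardson's model on the $n$-cube. \emph{Annals of Applied Probability}, 3:593--629, 1993.

\bibitem{nwf}
G.~L. Nemhauser, L.~A. Wolsey, and M.~L. Fisher. An analysis of approximations for maximizing submodular set functions---I. \emph{Mathematical Programming}, 14:265--294, 1978.

\bibitem{hasan}
I.~Hasan and A.~Arafa. Version age of information with contact mobility in gossip networks. 2025. arXiv:2509.15184.

\end{thebibliography}

\end{document}
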